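# MAXIMUM WEIGHT MATCHING IN GENERAL GRAPHS AS THE DIFFERENCE OF TWO NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract :**

For any graph $G$ with $N$ vertices we construct, in time polynomial in $N$, two maximum cost flow problems whose optimal values differ by exactly the maximum weight of a matching of $G$, for every real weighting $w$ of the edges. The two problems have the same network, capacities and costs, and the second carries one more unit of flow than the first. The weights enter only through the arc costs, which are fixed integer linear forms in $w$. The capacities, demands and coefficients have polynomially many digits but may be exponentially large. Weighted matching in general graphs is thus the difference of two bipartite $b$-matching (transportation) problems of polynomial size.

One flow problem is known not to suffice, and a representation by two unrestricted linear programs was recently obtained for all polynomially solvable linear optimization problems. We show that our theorem has no such general extension : there is a linear program with $O(n^3)$ variables and constraints, and with integer extreme points, for which a difference of flow problems requires $2^{\Omega(\sqrt n)}$ arcs.

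## 1. - INTRODUCTION AND PROBLEM STATEMENT

Let $G=[X,U]$ be a simple graph with $N$ vertices. For $w\in\mathbb R^U$, we write $\nu(w)$ for the maximum weight of a matching of $G$.

A *linear flow problem* consists of a directed graph, finite bounds on the flow $\varphi_a$ through each arc $a$, a demand (inflow minus outflow) at each node, and a vector $\lambda_a$ for each arc. It is assumed to be feasible. Its value is

$$\Phi(w)=\max\Big\{\sum_a(\lambda_a\cdot w)\,\varphi_a\ :\ \varphi\text{ a feasible flow}\Big\}.$$

Only the costs depend on $w$, and they depend on it linearly.

If $G$ is bipartite, $\nu$ is the value of one such problem. For general graphs, EDMONDS (1965) showed that constraints on the odd subsets of vertices have to be added. MINOUX (1982) showed how to take them into account without leaving the class of flow problems. He solves the continuous relaxation as a flow problem on a bipartite double covering of $G$, and shrinks or expands an odd subset whenever this is required. The result is a sequence of $O(N^2)$ longest path computations, on graphs which depend on $w$ and are discovered one after the other. The cutting-plane algorithm of CHANDRASEKARAN, VÉGH and VEMPALA (2016) uses $O(N\log N)$ linear programs, also chosen one after the other.

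It is natural to ask how short such a sequence of flow problems can be, and whether it can be fixed before the weights are known. A single fixed problem is excluded : by ROTHVOSS (2017), any linear program which projects onto the matching polytope of the complete graph has $2^{\Omega(N)}$ inequalities.

HERTRICH and LOHO (2024) proposed to use the *difference* of two linear programs. BLACK, HERTRICH, KOBER and LOHO (2026), building on HERTRICH and SERING (2025), showed that this can save an exponential factor, and left the case of matchings open. The closest work to ours is the preprint VEF (2026). It shows that optimization over any rational polytope with vertices of polynomial encoding length, if it can be done in polynomial time, is the difference of two linear programs of polynomial size. It also shows that $\nu$ is computed by a polynomial circuit with operations $\max,+,-$. These results concern unrestricted linear programs, and do not provide the network structure which MINOUX's method preserves.

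We prove that this structure can be retained. **There are two linear flow problems, constructible from $G$ in polynomial time, such that $\nu(w)=\Phi''(w)-\Phi'(w)$ for all real $w$** (Theorem 3). We proceed by way of three questions.

- *Question 1 : which computations can be carried out by two fixed flow problems ?*
- *Question 2 : can one graph of polynomial size play the part of the double coverings of all the shrunken graphs ?*
- *Question 3 : is the outcome a property of matchings, or of all polynomially solvable problems ?*

Section 2 shows that two flow problems can evaluate any *labelling program*. Such a program takes maxima and minima of labels and adds linear forms in $w$ to them, but it never adds two labels. This restriction is the main difficulty, since shrinking subtracts computed dual variables from the weights.

Section 3 answers Question 2. The double covering attaches one sign to each vertex. We attach a further sign for each dyadic range of cardinalities of odd subsets, and obtain a graph with $O(N^2)$ nodes. Differences of optimal dual variables are lengths of paths in this graph, and taking a new odd subset into account only deletes arcs. Section 4 uses this monotonicity to build a polynomial labelling program for $\nu$.

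Section 5 answers Question 3. It gives a compact linear program with integer extreme points for which any difference of flow problems has exponential size, even with arbitrary real data (Theorem 4).

Two limitations should be stated. Our capacities are exponentially large integers, so the two problems are transportation problems ; we do not know whether ordinary assignment problems suffice. Also, the polynomial has high degree, and no improvement in running time is claimed.

Several ideas are borrowed. The dual solution of § 3.1 is that of GABOW (2012) and CYGAN, GABOW and SANKOWSKI (2015). Treating nested odd subsets of comparable cardinality together goes back to GABOW (1985), and is also used by SVENSSON and TARNAWSKI (2017). Fixing constraints scale by scale is due to TARDOS (1985) and FRANK and TARDOS (1987). GOLDSCHLAGER, SHAW and STAPLES (1982) used exponential capacities to make a flow evaluate a Boolean circuit. A median of shifted computations is used by LU, SHEN, YANG and ZHANG (2021). We claim no novelty for the general principle of passing from an efficient algorithm to a piecewise linear circuit, for which see VEF (2026). Section 5 uses the cycle counting argument of FENNER, GURJAR and THIERAUF (2016).

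Throughout, $z^+=\max\{z,0\}$ and logarithms are to base 2. A family of sets is *nested* if any two members are disjoint or comparable by inclusion.

## 2. - LABELLING PROGRAMS AND MAXIMUM COST FLOW PROBLEMS

### 2.1. - Labelling programs

A *labelling program* of length $T$ starts from the label $x_0=0$ and defines $x_1,\dots,x_T$ by instructions

$$x_t=\max\{x_i+\ell(w),\ x_j+\ell'(w)\}\quad\text{or}\quad x_t=\min\{x_i+\ell(w),\ x_j+\ell'(w)\},\tag{1}$$

where $i,j<t$ and $\ell,\ell'$ are integer linear forms. The instructions do not depend on $w$. The output is $x_T$. The *size* of the program is its encoding length, the coefficients being written in binary.

**Property 1 :** *If $f$ and $f'$ are computed by programs of lengths $T$ and $T'$, then $f+f'$ is computed by a program of length $T+T'$ with the same linear forms.*

*proof :* Run the second program with the output of the first in place of $x_0$. This adds $f(w)$ to all its labels. □

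Each such addition requires a fresh copy of a whole program, so it cannot be used recursively more than a few times.

### 2.2. - Reduction to two flow problems

**Property 2 :** *From a labelling program of length $T$ one can construct in polynomial time two linear flow problems with integer data, such that the output is $\Phi''(w)-\Phi'(w)$ for all $w$. They have the same $T+1$ nodes, $2T$ arcs, capacities and costs. The second sends one more unit from node $0$ to node $T$.*

*proof :* The nodes are $0,\dots,T$. Put $p_t=2^{T-t}$.

- For a maximum instruction (1), create arcs $(i,t)$ and $(j,t)$ with costs $\ell(w)$ and $\ell'(w)$, and set $b_t=p_t$.
- For a minimum instruction, create arcs $(t,i)$ and $(t,j)$ with costs $-\ell(w)$ and $-\ell'(w)$, and set $b_t=-p_t$.

These arcs have bounds $0$ and $2p_t$. The first problem has demands $b_t$, with $b_0=-\sum_{t\ge1}b_t$. In the second, $b_T$ is increased by 1 and $b_0$ is decreased by 1.

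By linear programming duality, $\Phi'(w)=\min\Psi(x)$ and $\Phi''(w)=\min(\Psi(x)+x_T)$, and the problems are feasible if these minima are finite. Here $x$ ranges over all real vectors with $x_0=0$, and $\Psi=\sum_t p_t\psi_t$, where according to the type of the instruction

$$\psi_t=x_t+2(x_i+\ell-x_t)^++2(x_j+\ell'-x_t)^+\quad\text{or}\quad\psi_t=-x_t+2(x_t-x_i-\ell)^++2(x_t-x_j-\ell')^+ .$$

Let $x^*$ be the labels computed by the program. For an arbitrary $x$, let $m_t$ be the right-hand side of (1) and put $\xi_t=|x_t-m_t|$. By induction,

$$|m_t-x_t^*|\le\sum_{t'<t}\xi_{t'},\qquad |x_t-x^*_t|\le\sum_{t'\le t}\xi_{t'} .$$

Moreover $\psi_t(x)\ge\pm m_t+\xi_t$ and $\psi_t(x^*)=\pm x_t^*$, with the sign $+$ for a maximum and $-$ for a minimum. Therefore

$$\Psi(x)-\Psi(x^*)\ \ge\ \sum_t\xi_t\Big(p_t-\sum_{t'>t}p_{t'}\Big)=\sum_t\xi_t\ \ge\ |x_T-x_T^*| .$$

So $x^*$ minimizes both $\Psi$ and $\Psi+x_T$, and the two minima differ by $x_T^*$. □

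## 3. - RELATIONS BETWEEN DUAL SOLUTIONS OF MATCHING PROBLEMS AND PATHS IN A FIXED GRAPH

Until § 4.4 we work on a complete graph $[V,E]$ with an odd number $n\ge3$ of vertices. For $w\in\mathbb R^E$ and $v\in V$, let $g(v)$ be the maximum weight of a matching which saturates exactly $V-\{v\}$. We fix a vertex $v_0$, and our aim is to compute $g(v_0)-g(v)$.

### 3.1. - The canonical dual solution

Let $\mathcal S$ be the family of odd subsets $S\subset V$ with $3\le|S|<n$, and put $J=E\cup\mathcal S$. A matching *respects* $e\in E$ if it does not contain $e$. It respects $S\in\mathcal S$ if it has $(|S|-1)/2$ edges inside $S$.

A set $Z\subset J$ is *critical* if $Z\cap\mathcal S$ is nested and if, for every $v$, some matching $K_v$ saturates exactly $V-\{v\}$ and respects all the elements of $Z$. Subsets of critical sets are critical.

The *blossoms* of a critical set $Z$ are $V$ and the members of $Z\cap\mathcal S$. The *children* of a blossom are the maximal blossoms strictly inside it, together with its remaining vertices, taken as singletons. Each blossom has at least three children. Hence there are at most $(n-1)/2$ blossoms, and $|Z|<n^2/2$. We shall use two facts about a blossom $S$.

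**(F1)** *The edges of $E-Z$ inside $S$ form a connected graph on $S$.* For every $v\in S$, the edges of $K_v$ inside $S$ saturate exactly $S-\{v\}$. Some component is odd, and it must therefore contain every $v\in S$.

**(F2)** *When the children of $S$ are shrunk, any two of them are joined in this graph by an elementary chain of even length.* If $v$ lies in the child $C$, then $K_v$ induces a perfect matching of the children other than $C$. The symmetric difference of two such matchings contains the required chain.

The next property is essentially known (GABOW 2012 ; CYGAN, GABOW and SANKOWSKI 2015). We prove it in the form we need.

**Property 3 :** *Every $w\in\mathbb R^E$ can be written as*

$$w_{uv}=\pi_u+\pi_v+\sum_{S\in\mathcal S,\ S\ni u,v}\theta_S-\theta_{uv}\qquad(uv\in E),\tag{2}$$

*where $\pi\in\mathbb R^V$ and where $\theta\in\mathbb R^J$ is non negative with critical support. Furthermore :*

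*(i) $\pi_v-\pi_u=g(u)-g(v)$ for all $u,v$.*

*(ii) The vector $\theta=\theta(w)$ is unique, and $\|\theta(w)-\theta(w')\|_\infty\le2n\|w-w'\|_\infty$.*

*(iii) For integer $w$, the non zero components of $\theta(w)$ can be found in polynomial time.*

*proof :* Put $\bar w_{uv}=w_{uv}+g(u)+g(v)$. A matching $K$ which saturates exactly $V-\{v\}$ satisfies $\bar w(K)=w(K)-g(v)+\sum_u g(u)$. Add to all the $\bar w_{uv}$ a constant so large that maximum weight matchings have $(n-1)/2$ edges. For these new weights, every vertex is left exposed by some optimum matching.

By EDMONDS (1965), the linear program given by non negativity, the degree constraints and the odd subset constraints describes the matching polytope, and its dual has an optimal solution in which the odd subsets with positive variable are nested. Take such a solution for the new weights. Let $\theta_S$ be the variable of $S\in\mathcal S$ and $\theta_e$ the slack of the edge $e$. The variables of the vertices and of $V$, the added constant and the terms $g(u)$ can be absorbed in $\pi$, which gives (2). By complementary slackness, every optimum matching respects the support of $\theta$, so this support is critical.

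Now consider any representation (2) with the stated properties. If $K$ saturates exactly $V-\{v\}$, then

$$w(K)\le\sum_u\pi_u-\pi_v+\sum_S\theta_S\,\frac{|S|-1}2,$$

with equality for $K=K_v$. This proves (i). It follows that $\bar w_{uv}=h_0+\sum_{S\ni u,v}\theta_S-\theta_{uv}$ for some constant $h_0$.

For a blossom $S$ of the support, put $h(S)=h_0+\sum_{S'\supseteq S}\theta_{S'}$. Let $\beta_{uv}$ be the maximum, over the chains from $u$ to $v$, of the smallest $\bar w_e$ on the chain. If $S$ is the smallest blossom containing $u$ and $v$, then $\beta_{uv}=h(S)$. Indeed, (F1) gives $\beta_{uv}\ge h(S)$. Conversely, every chain has an edge leaving the child of $S$ which contains $u$, and such an edge has $\bar w_e\le h(S)$.

We deduce that

$$\theta_{uv}=\beta_{uv}-\bar w_{uv},\qquad\theta_S=\Big(\min_{u,v\in S,\ u\ne v}\beta_{uv}-\max_{u\in S,\ v\notin S}\beta_{uv}\Big)^+ .\tag{3}$$

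The second formula is clear when $S$ is a blossom. Otherwise, let $S'$ be the smallest blossom containing $S$. Then $S$ meets two children of $S'$, so the minimum is at most $h(S')$. The maximum is at least $h(S')$, since $S\neq S'$. Both sides are thus zero.

Formulas (3) prove uniqueness. If $w$ changes by at most $\epsilon$ in each component, then $g$ changes by at most $(n-1)\epsilon/2$, and $\bar w$ and $\beta$ by at most $n\epsilon$. This gives (ii). Finally, $g$ is obtained from $n$ matching problems, and every $S$ with $\theta_S>0$ is a connected component of a graph $\{e:\bar w_e\ge\text{constant}\}$. This gives (iii). □

### 3.2. - A multiple covering of the graph

Define the *rank* of a non empty set $S$ as $\operatorname{rk}S=\lfloor\log|S|\rfloor$, and put $R=\operatorname{rk}V$. We define a directed graph $H$ which does not depend on $w$.

- Its nodes are the pairs $(v,\varepsilon)$, where $v\in V$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_R)\in\{+1,-1\}^{R+1}$. There are at most $2n^2$ of them. We write $v^+$ for the node of $v$ with all signs $+1$.
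- There is an arc $a$ from $(u,\varepsilon)$ to $(v,\varepsilon')$ whenever $u\ne v$ and $\varepsilon'_0=-\varepsilon_0$. Its *length* is the linear form $\ell_a=\varepsilon'_0w_{uv}$.

With the sign $\varepsilon_0$ alone, this is the double covering on which MINOUX's labelling procedure operates.

Given (2), we assign to each node the potential

$$\Pi(v,\varepsilon)=\varepsilon_0\pi_v+\frac12\sum_{S\ni v}(\varepsilon_0-\varepsilon_{\operatorname{rk}S})\,\theta_S ,$$

so that $\Pi(v^+)=\pi_v$. Substituting (2) gives, for the arc $a$ above,

$$\ell_a+\Pi(\text{tail of }a)-\Pi(\text{head of }a)=\sum_{j\in J}\delta(a,j)\,\theta_j .\tag{4}$$

Here $\delta(a,uv)=\varepsilon_0$, the other edges have coefficient zero, and for a set $S$ of rank $r$,

$$\delta(a,S)=\begin{cases}(\varepsilon_0-\varepsilon_r)/2&\text{if }u\in S,\ v\notin S,\\(\varepsilon'_r-\varepsilon'_0)/2&\text{if }u\notin S,\ v\in S,\\(\varepsilon'_r-\varepsilon_r)/2&\text{if }u,v\in S,\\0&\text{otherwise.}\end{cases}\tag{5}$$

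These coefficients lie in $\{0,\pm1\}$ and do not depend on $w$.

An arc $a$ is *admissible* for $Z\subset J$ if $\delta(a,j)=0$ for all $j\in Z$. A walk is admissible if all its arcs are. **When $Z$ grows, the set of admissible arcs can only decrease.** The following theorem says that enough arcs always remain.

**Theorem 1 :** *If $Z$ is critical, any two nodes $u^+$ and $v^+$ of $H$ are joined by a path admissible for $Z$.*

*proof :* By (5), the reverse of an admissible arc is admissible. We prove the following by induction on $|T|$, where $T$ is a blossom or a singleton :

*If $\varepsilon_0=\varepsilon_1=\dots=\varepsilon_{\operatorname{rk}T}$, the nodes $(v,\varepsilon)$ with $v\in T$ are joined to each other by admissible paths.*

The case $T=V$ gives the theorem, and the case of a singleton is trivial.

Let $T$ be a blossom of rank $r\ge1$. At most one child has rank $r$, since two would contain together at least $2^{r+1}>|T|$ vertices. Let $C^*$ be this child if it exists, and any child otherwise. Let $\bar\varepsilon$ be obtained from $\varepsilon$ by reversing the signs of index $0,\dots,r-1$. The induction hypothesis applies to every child with the signs $\varepsilon$. It also applies to every child other than $C^*$ with the signs $\bar\varepsilon$.

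Let $C\neq C^*$ be a child. By (F2) there is an elementary chain $C=C_0,C_1,\dots,C_{2l}=C^*$ of children, with edges in $E-Z$. Give the signs $\varepsilon$ to the children of even index and the signs $\bar\varepsilon$ to those of odd index. The latter differ from $C^*$, so the nodes obtained within each $C_i$ are joined to each other.

It remains to check an edge $uv$ of the chain, with $u$ in a child of even index and $v$ in a child of odd index. Consider the arc from $(u,\varepsilon)$ to $(v,\bar\varepsilon)$, and a set $S\in Z$.

- If $S$ contains $u$ but not $v$, then $S\subset T$. Hence $\operatorname{rk}S\le r$ and $\varepsilon_{\operatorname{rk}S}=\varepsilon_0$.
- If $S$ contains $v$ but not $u$, it lies in a child other than $C^*$. Hence $\operatorname{rk}S<r$ and $\bar\varepsilon_{\operatorname{rk}S}=\bar\varepsilon_0$.
- If $S$ contains both, then $S\supseteq T$. Hence $\operatorname{rk}S\ge r$ and $\varepsilon_{\operatorname{rk}S}=\bar\varepsilon_{\operatorname{rk}S}$.

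By (5) the arc is admissible. Thus the nodes of $C$ with signs $\varepsilon$ are joined to those of $C^*$ with signs $\varepsilon$. □

### 3.3. - An example

Take $n=5$, with $w_{12}=13$, $w_{13}=14$, $w_{23}=15$, $w_{34}=7$, $w_{45}=9$, $w_{15}=6$ and all other weights zero. Then $\pi_v=v$ and $g(v)=25-v$. The support $Z$ of $\theta$ consists of the four edges of weight zero and of $S=\{1,2,3\}$, with $\theta_S=10$. We display only the signs $\varepsilon_0,\varepsilon_1$.

In the double covering, the chain $4,3,1$ joins two nodes with sign $+$. Its length is $-7+14=7$, whereas $\pi_1-\pi_4=-3$. The error is $\theta_S$. In $H$, an admissible path from $4^+$ along this chain ends at $(1,+-)$, which is distinct from $1^+$.

On the other hand, the path

$$(4,++),\ (3,--),\ (2,+-),\ (1,--),\ (5,++)$$

is admissible, and its length is $-7+15-13+6=1=\pi_5-\pi_4$.

### 3.4. - Closed walks and residual weights

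To compare the reduced weights of two edges we need four potentials at once. Let $\hat H$ have as nodes the quadruples $q=(q_1,q_2,q_3,q_4)$ of nodes of $H$, with potential

$$\hat\Pi(q)=-\Pi(q_1)-\Pi(q_2)+\Pi(q_3)+\Pi(q_4).$$

Its *origin* $o=(v_0^+,v_0^+,v_0^+,v_0^+)$ has potential zero. Its arcs are of three kinds.

- One component moves along an arc $a$ of $H$. The length is $-\ell_a$ for the first two components and $\ell_a$ for the last two.
- For any edges $e=uv$ and $e'=u'v'$, a *closing arc* of length $w_e-w_{e'}$ goes from $(u^+,v^+,u'^+,v'^+)$ to $o$.
- Each node has a loop of length zero.

An identity of the form (4), with fixed coefficients in $\{0,\pm1\}$, holds for all these arcs. For a closing arc its right-hand side is

$$\sum_{S\supset e}\theta_S-\sum_{S\supset e'}\theta_S-\theta_e+\theta_{e'} .$$

Admissibility in $\hat H$ is defined from these coefficients as before.

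Put $L=8n^2$ and $\Lambda=nL$. By a fixed polynomial algorithm, we associate with each critical set $Z$ the following admissible walks starting at $o$. Each is padded with loops so as to have exactly $L$ arcs.

- For each node $q$ which can be reached from $o$ by admissible arcs, $W_q(Z)$ is a walk to $q$. At most $4(2n^2-1)$ arcs are needed, since closing arcs only lead back to $o$.
- For each edge $e\in E$, $W_e(Z)$ is a closed walk. If $e\in Z$, it consists of loops.

To define $W_e(Z)$ for $e\notin Z$, choose for every $v$ an elementary admissible path $P_v$ from $v_0^+$ to $v^+$ in $H$ (Theorem 1). For every blossom $S$ of $Z$, choose an edge $e_S\notin Z$ joining two of its children, which exists by (F1). Let $S(e)$ be the smallest blossom of $Z$ containing $e$. If $e=uv$ and $e_{S(e)}=u'v'$, the walk moves its four components along $P_u,P_v,P_{u'},P_{v'}$ and then takes the closing arc. This arc is admissible, because the two edges lie outside $Z$ and belong to the same blossoms of $Z$.

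Now fix $w$, and write $\theta=\theta(w)$. A *threshold set* is a set $Z=\{j:\theta_j>t\}$ with $t\ge0$. Threshold sets are critical, and there are at most $n^2$ of them. For such a set put

$$\tau=\max_{j\notin Z}\theta_j,\qquad r_e=\ell(W_e(Z)),\qquad s=\max_{e\in E}|r_e|,$$

where $\ell(W)$ is the length of the walk $W$. We call the $r_e$ the *residual weights*.

For an admissible arc, the right-hand side of (4) has at most $n$ non zero terms, each of absolute value at most $\tau$. Hence every admissible walk $W$ from $q$ to $q'$ with at most $L$ arcs satisfies

$$\big|\,\ell(W)-\hat\Pi(q')+\hat\Pi(q)\,\big|\le\Lambda\tau .\tag{6}$$

The next lemma shows that a rough knowledge of the residual weights is enough to enlarge $Z$. Put $D=5n^3\Lambda$.

**Lemma 1 :** *Let $Z$ be a threshold set.*

*(i) We have $s\le\Lambda\tau$ and $\tau\le2ns$.*

*(ii) Suppose $s>0$. Given only $Z$ and integers $\rho_e$ with $|\rho_e-Dr_e/s|\le1$ for all $e$, a polynomial algorithm finds a threshold set strictly containing $Z$.*

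*proof :* The first inequality is (6) for closed walks.

Let $n_e$ be the number of sets $S\in Z\cap\mathcal S$ containing $e$. For $y\in\mathbb R^E$ and $\Omega\ge0$, define weights $w[y,\Omega]$ by

$$w[y,\Omega]_e=y_e+\Omega n_e\quad(e\notin Z),\qquad w[y,\Omega]_e=-\Omega\quad(e\in Z).$$

We claim that, whenever $\Omega\ge2\Lambda\tau$,

$$\theta_j(w[r,\Omega])=\theta_j(w)\qquad\text{for all }j\notin Z.\tag{7}$$

Write $\ell(P_v)=\pi_v-\pi_{v_0}+\eta_v$. By (4), $|\eta_v|\le2n^3\tau$. For $e=uv$ put

$$d_e=-\eta_u-\eta_v+\sum_{S\notin Z,\ S\supset e}\theta_S-\theta_e ,$$

omitting the last term when $e\in Z$. Then $|d_e|\le(4n^3+n)\tau\le\Lambda\tau$. Put $b_S=d_{e_S}$ for each blossom $S$ of $Z$. By (2) and the definition of $W_e(Z)$, we have $r_e=d_e-b_{S(e)}$ for $e\notin Z$.

For $S\in Z\cap\mathcal S$, let $\bar S$ be the blossom of $Z$ of which $S$ is a child. Define

$$\begin{aligned}\pi'_v&=-\eta_v-b_V/2 &&(v\in V),\\ \theta'_j&=\theta_j&&(j\notin Z),\\ \theta'_S&=\Omega-b_S+b_{\bar S}&&(S\in Z\cap\mathcal S),\\ \theta'_e&=\Omega(1+n_e)+d_e-b_{S(e)}&&(e\in Z\cap E).\end{aligned}$$

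The terms $b_S$ telescope, so $(\pi',\theta')$ satisfies (2) for the weights $w[r,\Omega]$. Also $\theta'\ge0$, and its support is contained in that of $\theta$, hence is critical. The uniqueness in Property 3 gives (7).

In the same way, $w[0,\Omega]$ has a representation (2) supported in $Z$, with value $\Omega$ on the sets and $\Omega(1+n_e)$ on the edges. Thus $\theta_j(w[0,\Omega])=0$ for $j\notin Z$. Comparing this with (7) by Property 3 (ii), we get $\tau\le2ns$.

For (ii), compute $\hat\theta=\theta(w[\rho,4n\Lambda D])$. By (i), formula (7) applies with $\Omega=4n\Lambda s$. Multiplying the weights by $D/s$ and using Property 3 (ii), we obtain

$$|\hat\theta_j-D\theta_j/s|\le2n\qquad(j\notin Z).$$

The largest of these $\hat\theta_j$ is at least $D/\Lambda-2n>4n^3$, and fewer than $n^2$ of them are positive. Sort their distinct values together with $0$. Two consecutive values then differ by more than $4n$.

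Add to $Z$ all the $j$ for which $\hat\theta_j$ lies above such a gap. Each added $j$ has $\theta_j>0$, and $\theta_j>\theta_{j'}$ for every $j'$ left outside. The enlarged set is therefore a threshold set. □

## 4. - A POLYNOMIAL LABELLING PROGRAM FOR MAXIMUM WEIGHT MATCHING

### 4.1. - Outline of the program

Starting from $Z_0=\emptyset$, Lemma 1 produces threshold sets $Z_0\subset Z_1\subset\cdots$. Write $\tau_k$ and $s_k$ for the corresponding numbers, and set $Z_{k+1}=Z_k$ when $s_k=0$. The $\tau_k$ are non increasing, and $\tau_{n^2}=0$. At that point, (6) shows that admissible walks give the potentials exactly.

A labelling program cannot test, but it can evaluate a Boolean circuit. Represent "true" by a label $c\ge0$ and "false" by $-c$, and keep each bit together with its negation. Then minima and maxima act as AND and OR. At stage $k$ the amplitude $c$ will be proportional to $s_k$.

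This amplitude may be arbitrarily small compared with the weights, and yet the bits must select a walk whose partial lengths are large. We therefore carry each bit to the approximate potential of the node where it has to act. Because admissible arcs only disappear, the bits placed at one stage remain valid at all later stages. Their computation never has to be copied, and this keeps the size polynomial.

We use the constants

$$Q=n^4,\qquad B=2Q(D+1),\qquad A_k=(8nB\Lambda)^{n^2-k}\quad(0\le k\le n^2),$$

and the sets of multipliers

$$\mathcal A_k=\{tA_i:\ k\le i\le n^2,\ t\in\mathbb Z,\ |t|\le B\}.$$

These sets have polynomial cardinality and decrease with $k$. The amplitude of stage $k$ is $c_k=A_ks_k$. By Lemma 1 (i), for $j<k$,

$$Bc_k+3BA_k\Lambda\tau_j\ \le\ 4BA_k\Lambda\tau_j\ \le\ 8nB\Lambda A_ks_j\ \le\ c_j .\tag{8}$$

In particular $c_k\le c_j$.

The *bits of stage $k$* are the following, together with their negations :

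- the bits of a fixed length encoding of $Z_{k+1}$ ;
- for each arc $a$ of $\hat H$, the statement "$a$ is admissible for $Z_{k+1}$" ;
- for each $a$, each $i\le L$, and each $\omega$ which is a node of $\hat H$ or an edge of $E$, the statement "$a$ is the $i$-th arc of $W_\omega(Z_{k+1})$".

For each such bit $b$, stage $k$ will produce a *signal* $[b]_k$. It will also produce a *ceiling* $C_k(b,q,\alpha)$ for each node $q$ of $\hat H$ and each $\alpha\in\mathcal A_{k+1}$. We call the stage *correct* for the given $w$ if

$$[b]_k=\begin{cases}+c_k&\text{if $b$ is true,}\\-c_k&\text{if $b$ is false,}\end{cases}\qquad C_k(b,q,\alpha)=\alpha\,\ell(W_q(Z_k))+[b]_k .\tag{9}$$

The second equality is required only when $W_q(Z_k)$ is defined.

### 4.2. - Adding the length of a walk to a label

**Procedure 1** *(transfer at stage $k$)*

*The data are a label $x$, a multiplier $\alpha\in\mathcal A_k$ and an index $\omega$. Put $q^*=\omega$ if $\omega$ is a node, and $q^*=o$ if $\omega$ is an edge.*

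*(a) If $k=0$, the walk $W_\omega(\emptyset)$ is known in advance. Return $x+\alpha\,\ell(W_\omega(\emptyset))$.*

*(b) If $k\ge1$, set $y_0(o)=x$. For $i=1,\dots,L$, let $y_i(q)$ be the maximum, over the arcs $a=(p,q)$ of $\hat H$ for which $y_{i-1}(p)$ has been defined, of the minimum of the following labels :*

- *$y_{i-1}(p)+\alpha\ell_a$ ;*
- *for each $j<k$, the ceiling $C_j(b,q,\alpha)$ of the bit "$a$ is admissible for $Z_{j+1}$" ;*
- *the ceiling $C_{k-1}(b,q,\alpha)$ of the bit "$a$ is the $i$-th arc of $W_\omega(Z_k)$".*

*If there is no such arc, $y_i(q)$ is left undefined. Return $y_L(q^*)$.*

*(If $q^*$ cannot be reached from $o$ in $\hat H$, return $x$.)*

The procedure consists of polynomially many instructions (1), and these do not depend on $w$.

**Lemma 2 :** *Suppose that stages $0,\dots,k-1$ are correct, that $W_\omega(Z_k)$ is defined, and that $|x|\le Bc_k$. Then Procedure 1 returns $x+\alpha\,\ell(W_\omega(Z_k))$.*

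*proof :* We may assume $k\ge1$. Put $W^*=W_\omega(Z_k)$ and $y^*=x+\alpha\ell(W^*)$.

By distributivity, $y_L(q^*)$ is the maximum of $\operatorname{val}(W)$ over the walks $W=(a_1,\dots,a_L)$ from $o$ to $q^*$. Here $\operatorname{val}(W)$ is the minimum of $x+\alpha\ell(W)$ and of the terms

$$C_j(b,q,\alpha)+\alpha\,\ell(a_{i+1},\dots,a_L),\tag{10}$$

where $q$ is the head of $a_i$ and $C_j(b,q,\alpha)$ runs through the ceilings applied to $a_i$ at step $i$.

Suppose that $W$ is admissible for $Z_j$, with $j<k$, and consider a term (10) of stage $j$. The node $q$ is reached by arcs admissible for $Z_j$, so (9) applies. The three walks $W_q(Z_j)$, $(a_{i+1},\dots,a_L)$ and $W^*$ are all admissible for $Z_j$. By (6) and (8), the term differs from $y^*+[b]_j$ by at most

$$|x|+3|\alpha|\Lambda\tau_j\le c_j .$$

The term is therefore at least $y^*$ if $b$ is true, and at most $y^*$ if $b$ is false.

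The walk $W^*$ is admissible for all the $Z_j$ with $j\le k$, and all the bits which it meets are true. Hence $\operatorname{val}(W^*)=y^*$.

Now let $W\ne W^*$. Let $j$ be the largest index below $k$ such that $W$ is admissible for $Z_j$ ; it exists because $Z_0=\emptyset$. If $j<k-1$, some arc of $W$ is not admissible for $Z_{j+1}$. If $j=k-1$, some $a_i$ is not the $i$-th arc of $W^*$. In both cases $W$ meets a false bit of stage $j$, and $\operatorname{val}(W)\le y^*$. □

### 4.3. - The program

The program below depends on a *shift* $\kappa\in\{0,\dots,Q-1\}$, which determines how the residual weights are rounded.

**Algorithm 1** *(shift $\kappa$, vertex $v$)*

*For $k=0,\dots,n^2-1$, carry out the following stage. The $r_e$ are the residual weights of $Z_k$, and all transfers are made by Procedure 1 at stage $k$.*

*(a) Starting from the label $0$, obtain the labels $\pm A_kr_e$ for $e\in E$ by transfers. Their maximum is $c_k$ and their minimum is $-c_k$.*

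*(b) For each $e\in E$ and each $t=Qi+\kappa$, with $i$ an integer in $[-D,D]$, compute the two labels*

$$\pm\,2A_k\,(QD\,r_e-t\,s_k).\tag{11}$$

*Each is a minimum or a maximum, over $f\in E$ and $\epsilon=\pm1$, of labels $\pm2A_k(QDr_e+\epsilon t\,r_f)$, the choice depending only on the sign in (11) and the sign of $t$. These labels are obtained by two successive transfers.*

*(c) Apply $x\mapsto\max\{-c_k,\min\{x,c_k\}\}$ to the labels (11) and to the signals of stage $k-1$ which encode $Z_k$. For $k=0$, encode $Z_0$ directly by the labels $\pm c_0$.*

*(d) On these labels, evaluate by minima and maxima a Boolean circuit which does the following. For each $e$, it counts the values of $t$ for which $QDr_e>ts_k$, and subtracts $D$ to obtain $\rho_e$. It then finds $Z_{k+1}$ by Lemma 1, and outputs all the bits of stage $k$. The resulting labels are the signals.*

*(e) Obtain each ceiling $C_k(b,q,\alpha)$ by a transfer with data $x=[b]_k$, $\alpha$ and $\omega=q$.*

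*Finally, make a transfer at stage $n^2$ with $x=0$, $\alpha=1$ and $\omega=(v_0^+,v_0^+,v^+,v_0^+)$, and return the result.*

The computation in (d) takes polynomial time on a bit string of length polynomial in $n$. A Boolean circuit for it can therefore be constructed in polynomial time.

Each of the $n^2$ stages thus consists of polynomially many transfers and other instructions. All coefficients have $O(n^2\log n)$ digits. Algorithm 1 is consequently a labelling program, constructible in time polynomial in $n$.

### 4.4. - Correctness

Fix $w$. Call the shift $\kappa$ *bad* if there are a threshold set with $s>0$, an edge $e$ and an integer $t\equiv\kappa\pmod Q$ such that

$$|QD\,r_e/s-t|<\tfrac12 .$$

The ratio $r_e/s$ depends only on $w$, on the threshold set and on $e$. Each pair formed by a threshold set and an edge makes at most one shift bad. There are fewer than $n^4/2$ such pairs, so **fewer than half of the shifts are bad**.

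**Lemma 3 :** *If $\kappa$ is not bad, Algorithm 1 returns $g(v_0)-g(v)$.*

*proof :* We show by induction that every stage is correct. Suppose that $Z_k$ is a threshold set and that the stages before $k$ are correct.

In (a) and (b), every transfer starts from $0$ or from a label of absolute value at most $2QDc_k\le Bc_k$. Its multiplier lies in $\mathcal A_k$, because $2|t|\le B$. By Lemma 2, these steps give the stated values.

Suppose $s_k>0$. Since $\kappa$ is not bad, the labels (11) have absolute value at least $A_ks_k=c_k$. By (8), so do the signals of stage $k-1$. After (c), all the inputs of the circuit are therefore equal to $\pm c_k$, with the correct signs. The circuit obtains

$$\rho_e=\lceil Dr_e/s_k-\kappa/Q\rceil ,$$

which is within 1 of $Dr_e/s_k$. By Lemma 1, $Z_{k+1}$ is a threshold set strictly containing $Z_k$, and the signals satisfy (9).

Suppose $s_k=0$. Then $c_k=0$, and after (c) all the inputs are zero. All the signals are zero as well, and they satisfy (9) with $Z_{k+1}=Z_k$.

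In both cases $|[b]_k|\le Bc_k$, and Lemma 2 shows that the ceilings satisfy (9).

The sets $Z_k$ grow strictly until $s_k=0$, which is equivalent to $\tau_k=0$. Hence $\tau_{n^2}=0$. By Theorem 1, the walk of the last transfer is defined. By Lemma 2 and (6), this transfer returns $\hat\Pi(\omega)=\pi_v-\pi_{v_0}$, which equals $g(v_0)-g(v)$ by Property 3. □

**Theorem 2 :** *For every graph $G$ with $N$ vertices, one can construct in time polynomial in $N$ a labelling program whose output is $\nu(w)$ for all $w\in\mathbb R^U$.*

*proof :* Run Algorithm 1 for all $Q$ shifts, and take the median of the outputs by means of a sorting network. The number $Q$ is odd, and for each $w$ more than half of the outputs equal $g(v_0)-g(v)$. So does the median.

Number the vertices of $G$ from $1$ to $N$. Let $\nu_i$ be the maximum weight of a matching in the subgraph $G_i$ induced by the first $i$ vertices, with $\nu_0=0$. Add $i+1$ new vertices to $G_i$, one of which is $v_0$, and complete the graph with edges of weight zero. Let $v$ be the $i$-th vertex of $G$.

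Whichever of $v_0$ and $v$ is deleted, at least as many new vertices as old ones remain. Every matching of the remaining edges of $G_i$ therefore extends, by edges of weight zero, to a perfect matching of the remaining vertices. Thus $g(v_0)=\nu_i$ and $g(v)=\nu_{i-1}$.

We obtain a program for each of the $N$ differences $\nu_i-\nu_{i-1}$, and Property 1 gives a program for their sum. □

### 4.5. - The two flow problems

Theorem 2 and Property 2 give our main result.

**Theorem 3 :** *For every graph $G$ with $N$ vertices, one can construct in time polynomial in $N$ two linear flow problems, with integer data written in binary, such that*

$$\nu(w)=\Phi''(w)-\Phi'(w)\qquad\text{for all }w\in\mathbb R^U .$$

*They have the same network, capacities and costs. The second differs from the first by one additional unit of flow between two specified nodes.*

We note four consequences.

**Bipartite form.** Replace each arc $a$ by a vertex whose supply is the capacity of $a$. Join this vertex to the head of $a$ with the cost of $a$, and to the tail of $a$ with cost zero. Increase the demand of each original node by the capacities of the arcs leaving it. The two new edges carry the flow on $a$ and the unused capacity of $a$. Hence $\nu$ is the difference of two transportation problems on one bipartite graph of polynomial size.

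**One longest path.** Given an integer optimal flow for the first problem, the second is solved by one augmentation. Thus $\nu(w)$ is the length of a single longest path in the incremental graph of the first problem.

**The matching itself.** Let $P$ be the matching polytope, and let $P',P''$ be the images of the two flow polytopes under $\varphi\mapsto\sum_a\varphi_a\lambda_a$. Theorem 3 says that $P+P'=P''$. In each problem, choose an optimal flow whose image is lexicographically largest. Lexicographic maxima are additive over sums of polytopes, so the difference of the two images is the characteristic vector of a maximum weight matching.

**Prescribed cardinality.** The identity $P+P'=P''$ passes to the faces which maximize a given linear function, and a face of a flow polytope is a flow polytope. The maximum weight of a perfect matching, when one exists, is therefore also a difference of two linear flow problems of polynomial size. The same holds for MINOUX's problem (MP$[p]$), that of matchings with exactly $p$ edges, whenever it is feasible. It suffices to add $N-2p$ vertices joined to all of $X$ by edges of weight zero.

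## 5. - A COMPACT INTEGER PROBLEM WHICH IS NOT A DIFFERENCE OF SMALL FLOW PROBLEMS

### 5.1. - The problem

For any integer $n\ge1$, let $P_n$ be the polytope in the variables $x^i_p$ ($0\le i\le n$) and $y^i_{pq}$ ($1\le i\le n$), with $1\le p,q\le n$, defined by

$$0\le x^n_q\le1,\qquad0\le y^i_{pq}\le x^i_q,\qquad x^{i-1}_p=\sum_qy^i_{pq}.$$

An objective with coefficients $c$ is maximized over $P_n$ in $O(n^3)$ operations. Put $z^0_p=c(x^0_p)$ and

$$z^i_q=c(x^i_q)+\sum_p\big(c(y^i_{pq})+z^{i-1}_p\big)^+ .$$

By induction on $i$, for fixed $x^i\ge0$ the best contribution of the variables with superscript at most $i$ is $\sum_qz^i_qx^i_q$. The optimum is thus $\sum_q(z^n_q)^+$. It is attained with $x^n_q\in\{0,1\}$ and $y^i_{pq}\in\{0,x^i_q\}$, so the extreme points of $P_n$ are integer.

**Theorem 4 :** *Suppose that the maximum of $c$ over $P_n$ equals $\Phi''(c)-\Phi'(c)$ for all $c$, where $\Phi',\Phi''$ are the values of linear flow problems with arbitrary real data. Then the problem defining $\Phi''$ has at least $2^{\sqrt{n/5}-1}$ arcs.*

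### 5.2. - Faces and subgraphs

For a polytope $F$, let $\operatorname{dir}F$ be the space spanned by the differences of its points. We call $P$ a *summand* of $P''$ if $P+P'=P''$ for some polytope $P'$.

**Lemma 4 :** *Let $\mathcal F$ be a polytope, $\lambda$ a linear map, and $P$ a summand of $\lambda(\mathcal F)$. For every non empty face $F$ of $P$, there is a face $\mathcal F'$ of $\mathcal F$ such that $F$ is a summand of $\lambda(\mathcal F')$ and $\lambda(\operatorname{dir}\mathcal F')=\operatorname{dir}F$.*

*proof :* The objectives whose optimal face in $P$ is $F$ form a non empty open subset of $(\operatorname{dir}F)^\perp$. Consider the finitely many differences of vertices of $\lambda(\mathcal F)$ which lie outside $\operatorname{dir}F$. We can choose such an objective $c$ orthogonal to none of them.

Let $\mathcal F'$ be the face of $\mathcal F$ which maximizes $c\circ\lambda$. Optimal faces are additive, so $F$ is a summand of $\lambda(\mathcal F')$. In particular $\operatorname{dir}F\subset\operatorname{dir}\lambda(\mathcal F')$. The choice of $c$ gives the reverse inclusion. □

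If $\mathcal F'$ is a face of a flow polytope, call an arc *free* when its flow is strictly between its bounds in the relative interior of $\mathcal F'$. Then $\operatorname{dir}\mathcal F'$ is the space of circulations on the free arcs. The free arcs of a smaller face are among those of $\mathcal F'$.

### 5.3. - Proof of Theorem 4

Let $\mathcal F$ be the flow polytope of $\Phi''$, let $T\ge1$ be its number of arcs, and put $\lambda(\varphi)=\sum_a\varphi_a\lambda_a$. By hypothesis, $P_n$ is a summand of $\lambda(\mathcal F)$. Put

$$l=\log(2T),\qquad m=\lfloor l\rfloor,\qquad t=\lfloor4l\rfloor+1.$$

Since $mt\le5l^2$, it suffices to derive a contradiction from $n>mt$.

Walks may now traverse arcs in either direction. The *vector* of a walk is the signed sum of the $x^0$-components of the $\lambda_a$ along it, and belongs to $\mathbb R^n$.

For $0$-$1$ matrices $M_1,\dots,M_k$ of order $n$, the equations $y^i_{pq}=(M_i)_{pq}\,x^i_q$ for $i\le k$ define a face $F_k$ of $P_n$. On this face $x^0=M_1\cdots M_k\,x^k$, and $x^k$ can be zero or any unit vector. The projection of $\operatorname{dir}F_k$ on the $x^0$-components is therefore the column space $Y_k$ of $M_1\cdots M_k$, with $Y_0=\mathbb R^n$.

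We choose the matrices one at a time. Applying Lemma 4 successively to $F_0=P_n,F_1,\dots$ gives decreasing faces $\mathcal F_0\supset\mathcal F_1\supset\cdots$ of $\mathcal F$. Their free arcs form decreasing graphs $\Gamma_0\supset\Gamma_1\supset\cdots$, and the vectors of the closed walks of $\Gamma_k$ span $Y_k$. Put $d_k=n-kt$. We maintain two conditions :

- the first $d_k$ columns of $M_1\cdots M_k$ form a basis of $Y_k$ ;
- if $k\ge1$, every closed walk of $\Gamma_k$ with at most $2^k$ arcs has vector zero.

Suppose that they hold for some $k<m$. Let $\mathcal V$ be the set of non zero vectors of closed walks of $\Gamma_k$ with at most $2^{k+1}$ arcs. We claim that $|\mathcal V|\le(2T)^4$.

For $k=0$ there are at most $2T+(2T)^2$ such walks. For $k\ge1$, two walks with the same ends and at most $2^{k-1}$ arcs each have the same vector. A closed walk with at most $2^{k+1}$ arcs splits into four such walks. Its vector is thus determined by four nodes, and the arcs have at most $2T$ ends in all. This proves the claim.

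Identify $Y_k$ with $\mathbb R^{d_k}$ by means of its basis. We choose $d_{k+1}$ independent $0$-$1$ vectors of $\mathbb R^{d_k}$ whose span avoids $\mathcal V$. This is trivial if $\mathcal V$ is empty. Otherwise, suppose that $j<d_{k+1}$ vectors have been chosen. It suffices to take the next one outside every subspace spanned by these $j$ vectors and one member of $\mathcal V$.

A subspace of dimension $j+1$ contains at most $2^{j+1}$ vectors with components $0$ or $1$, since its points are determined by $j+1$ suitable coordinates. The number of excluded vectors is therefore at most

$$(2T)^4\,2^{d_k-t}<2^{d_k},$$

and the choice is possible.

Let the chosen vectors, completed by zeros, be the first columns of $M_{k+1}$, and let its other columns be zero. The first condition then holds for $k+1$. A closed walk of $\Gamma_{k+1}$ with at most $2^{k+1}$ arcs has its vector both in $Y_{k+1}$ and in $\mathcal V\cup\{0\}$. This vector is zero, so the second condition holds as well.

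Since $2^m>T$, every elementary cycle of $\Gamma_m$ has vector zero. Hence $Y_m=\{0\}$, which contradicts $d_m=n-mt>0$. □

## REFERENCES

BLACK A.E., HERTRICH C., KOBER S., LOHO G. (2026) "Two linear programs are better than one", arXiv:2610.15909.

CHANDRASEKARAN K., VÉGH L.A., VEMPALA S.S. (2016) "The cutting plane method is polynomial for perfect matchings", *Mathematics of Operations Research* 41, pp. 23-48.

CYGAN M., GABOW H.N., SANKOWSKI P. (2015) "Algorithmic applications of Baur-Strassen's theorem : shortest cycles, diameter, and matchings", *Journal of the ACM* 62, n° 4.

EDMONDS J. (1965) "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bureau Standards* 69B, pp. 125-130.

FENNER S., GURJAR R., THIERAUF T. (2016) "Bipartite perfect matching is in quasi-NC", *Proc. 48th ACM Symposium on Theory of Computing*.

FRANK A., TARDOS É. (1987) "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica* 7, pp. 49-65.

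GABOW H.N. (1985) "A scaling algorithm for weighted matching on general graphs", *Proc. 26th IEEE Symposium on Foundations of Computer Science*.

GABOW H.N. (2012) "A combinatoric interpretation of dual variables for weighted matching and $f$-factors", *Theoretical Computer Science* 454, pp. 136-163.

GOLDSCHLAGER L.M., SHAW R.A., STAPLES J. (1982) "The maximum flow problem is log space complete for P", *Theoretical Computer Science* 21, pp. 105-111.

HERTRICH C., LOHO G. (2024) "Neural networks and (virtual) extended formulations", arXiv:2411.03006.

HERTRICH C., SERING L. (2025) "ReLU neural networks of polynomial size for exact maximum flow computation", *Mathematical Programming* 210, pp. 377-406.

LU J., SHEN Z., YANG H., ZHANG S. (2021) "Deep network approximation for smooth functions", *SIAM Journal on Mathematical Analysis* 53.

MINOUX M. (1982) "A new polynomial cutting-plane algorithm for maximum weight matchings in general graphs", Publication 302, Centre de recherche sur les transports, Université de Montréal.

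ROTHVOSS T. (2017) "The matching polytope has exponential extension complexity", *Journal of the ACM* 64, n° 6.

SVENSSON O., TARNAWSKI J. (2017) "The matching problem in general graphs is in quasi-NC", *Proc. 58th IEEE Symposium on Foundations of Computer Science*.

TARDOS É. (1985) "A strongly polynomial minimum cost circulation algorithm", *Combinatorica* 5, pp. 247-255.

VEF (2026) "Virtual extended formulations from efficient optimization", preprint, arXiv:2612.21167 (cited by the initials of its title).
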